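\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Maximum entropy of the binomial distribution among sums of negatively orthant dependent indicators with given mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
Let $W$ be a sum of $n$ indicator random variables, with mean $np$ for some $0<p<1$. We prove that if the indicators are negatively orthant dependent, or totally negatively dependent, then the Shannon entropy of $W$ and its R\'enyi entropies of all orders $0<\alpha<1$ are at most those of $\text{Bin}(n,p)$. Both assumptions are weaker than negative relation, under which the Shannon bound was given by Daly (2026). Our proof needs only a comparison of generating functions, and covers sums which are not dominated by the binomial in the convex order. If the orthant inequalities are imposed only on sets of at most $r$ indicators, where $2\leq r\leq n$, and $p\leq1/2$, we show that the largest Shannon entropy exceeds that of the binomial by $(1-rp)_+^2/(12\sigma^2)+O(\sigma^{-4})$. Here $\sigma^2=np(1-p)$, and the error is uniform in $n$, $p$ and $r$.

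\section{Introduction and main results}

Consider a random variable $W$ with values in $\{0,1,\ldots,n\}$, mass function $f_k=\PP(W=k)$ and mean $\mu=np$, where $0<p<1$. Its Shannon entropy and its R\'enyi entropy of positive order $\alpha\neq1$ are
\[
H(W)=H_1(W)=-\sum_{k=0}^nf_k\log f_k\quad\text{and}\quad H_\alpha(W)=\frac{1}{1-\alpha}\log\sum_{k=0}^nf_k^\alpha\,.
\]
Throughout, $q=1-p$, the random variable $Z\sim\text{Bin}(n,p)$ has mass function $b_k=\binom nkp^kq^{n-k}$, and $D(W\|Z)=\sum_kf_k\log(f_k/b_k)$ is the relative entropy.

We ask how much negative dependence between indicators $X_1,\ldots,X_n$ is needed for their sum $W$ to satisfy $H(W)\leq H(Z)$. The main theorem of Daly \cite{d26} gives this bound for \emph{negatively related} indicators, meaning that
\begin{equation}\label{eq:NR}
\Cov\big(X_i,\,g(X_j:j\neq i)\big)\leq0
\end{equation}
for every $i$ and every increasing $g$. We work with two weaker conditions. Write $p_i=\E X_i$ and $q_i=1-p_i$. The indicators are \emph{negatively orthant dependent} if, for every $S\subseteq\{1,\ldots,n\}$,
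\begin{align}
\PP(X_i=0\text{ for all }i\in S)&\leq\prod_{i\in S}q_i\,,\label{eq:Lower}\\
\PP(X_i=1\text{ for all }i\in S)&\leq\prod_{i\in S}p_i\,.\label{eq:Upper}
\end{align}
They are \emph{totally negatively dependent} \cite{pp02} if $\Cov(X_i,g(W-X_i))\leq0$ for every $i$ and every increasing $g$. The following examples show the scope of these conditions.
\begin{itemize}
\item Negatively related indicators have both properties. The second is a special case of \eqref{eq:NR}. The first follows by induction on $|S|$, taking $g=-\prod(1-X_j)$ and $g=\prod X_j$, with products over $j\in S\setminus\{i\}$.
\item Inequalities \eqref{eq:Lower} and \eqref{eq:Upper} are the usual guarantee for dependent randomised rounding. For instance, they hold for randomised swap rounding in any matroid polytope \cite{cvz10}.
\item For even $n$, let $(X_1,\ldots,X_n)$ be uniform on the binary vectors with an odd number of ones. Any $n-1$ coordinates are independent and the two constant vectors never occur, so \eqref{eq:Lower} and \eqref{eq:Upper} hold. When $n=4$ we have $\PP(W-X_1\geq2\mid X_1=1)=3/4$ and $\PP(W-X_1\geq2)=1/2$, so total negative dependence and negative relation both fail.
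\item Indicators with a constant sum are totally negatively dependent. They need not be negatively orthant dependent, as $(X,X,1-X,1-X)$ shows.
\end{itemize}

Our main theorem weakens the hypothesis of \cite{d26} and strengthens its conclusion.

\begin{theorem}\label{thm:Main}
Let $X_1,\ldots,X_n$ be indicators which are negatively orthant dependent or totally negatively dependent, and let $W=X_1+\cdots+X_n$ have mean $np$, where $0<p<1$. Then
\begin{equation}\label{eq:Main}
H_\alpha(W)\leq H_\alpha(Z)\ \text{ for all }0<\alpha\leq1\,,\qquad H(Z)-H(W)\geq D(W\|Z)\,.
\end{equation}
In the negatively orthant dependent case, $H_\alpha(W)=H_\alpha(Z)$ for some $\alpha\in(0,1]$ if and only if the $X_i$ are independent and identically distributed.
\end{theorem}

We obtain this from a result which does not mention indicators. Its only hypothesis is the generating function estimate behind the Chernoff--Hoeffding bound.

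\begin{theorem}\label{thm:PGF}
Let $0<p<1$, and let $W$ take values in $\{0,1,\ldots,n\}$ and satisfy
\begin{equation}\label{eq:PGF}
\E z^W\leq(q+pz)^n\quad\text{for all }z>0\,.
\end{equation}
Then \eqref{eq:Main} holds. If $H_\alpha(W)=H_\alpha(Z)$ for some $\alpha\in(0,1]$, then $W\sim\text{Bin}(n,p)$.
\end{theorem}

The two sides of \eqref{eq:PGF} agree at $z=1$, so this condition forces $\E W=np$.

Our third result measures what is lost when only some of the orthant inequalities are available. For integers $2\leq r,s\leq n$, let $M_{r,s}(n,p)$ be the supremum of $H(X_1+\cdots+X_n)$ over all indicators with $\sum_ip_i=np$ which satisfy \eqref{eq:Lower} for $|S|\leq r$ and \eqref{eq:Upper} for $|S|\leq s$. Thus $r=s=2$ corresponds to pairwise negative correlation, and Theorem \ref{thm:Main} gives $M_{n,n}(n,p)=H(Z)$. We write $x_+=\max(x,0)$.

\begin{theorem}\label{thm:Partial}
There is an absolute constant $C$ such that, for all $2\leq r,s\leq n$ and $0<p<1$,
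\[
\left|M_{r,s}(n,p)-H(Z)-\frac{(1-rp)_+^2+(1-sq)_+^2}{12\,npq}\right|\leq\frac{C}{(npq)^2}\,.
\]
\end{theorem}

For fixed $p\leq1/2$ and fixed $r$, the excess over $H(Z)$ is therefore of exact order $n^{-1}$ if $r<1/p$, whatever the value of $s$. It drops to $O(n^{-2})$ as soon as $r\geq1/p$.

The three theorems are proved in Section \ref{sec:Proofs}. Section \ref{sec:Conc} gives limits to further improvement of Theorem \ref{thm:Main}, and identifies the distributions with support $\{0,\ldots,n\}$ that can replace the binomial in Theorem \ref{thm:PGF}.

\begin{remark}\label{rem:Earlier}
The bound $H(W)\leq H(Z)$ goes back to Mateev \cite{m78} and to Shepp and Olkin \cite{so81} for independent indicators; see also \cite{h01}. Yu \cite{y08} proved it for ultra-log-concave random variables of order $n$, and Marsiglietti and Melbourne \cite{mm22} extended his result to orders $\alpha<1$. Theorem 2 of \cite{d26} gives the Shannon bound under a stochastic ordering between two biased versions of $W$. Each of these hypotheses implies the convex ordering $W\leq_\text{cx}Z$, that is, $\E g(W)\leq\E g(Z)$ for all convex $g$ (see \cite{d26,mm22}). Hence each implies \eqref{eq:PGF}, and these results are contained in Theorem \ref{thm:PGF}.

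No argument through the convex order can give Theorem \ref{thm:Main}. In the third example above with $n=4$, the sum $W$ is uniform on $\{1,3\}$, and $\E|W-2|=1>3/4=\E|Z-2|$.

For totally negatively dependent indicators, Daly \cite{d16} bounded $H(W)$ by the entropy of a Poisson distribution with the same mean, which is larger than $H(Z)$. The closest work in method is that of Chen and Wang \cite[Section 5.3]{cw26}. They derive a Shannon entropy bound, with a relative entropy remainder, from a comparison of generating functions with a product of Poisson distributions. The case $\alpha=1$ of Theorem \ref{thm:PGF} is a binomial counterpart of their argument. For $\alpha<1$ we use the idea behind Urbanik's theorem \cite{u92} that $(k!)^\beta$ is a Stieltjes moment sequence for every $\beta>0$; see also Berg \cite{b07}.

When $r=s=2$, the main term in Theorem \ref{thm:Partial} is $(1-2p)^2/(12npq)$. This is the known leading difference between the entropies of a normal and a binomial distribution of equal variance (see \cite{aly10}). We know of no earlier form of the transition at $rp=1$.
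\hfill$\square$
\end{remark}

\section{Proofs of main results}\label{sec:Proofs}

We begin with Theorem \ref{thm:PGF} and derive Theorem \ref{thm:Main} from it. The proof of Theorem \ref{thm:Partial} is independent of these.

\subsection{Proof of Theorem \ref{thm:PGF}}

Identify functions on $\{0,\ldots,n\}$ with vectors in $\mathbb{R}^{n+1}$. Let $\mathcal{C}$ be the closed convex cone generated by the functions $k\mapsto z^k$ with $z>0$. We call a strictly positive mass function $v$ on $\{0,\ldots,n\}$ \emph{admissible} if $-\log v$ is a limit of functions $h+\ell$ with $h\in\mathcal{C}$ and $\ell$ affine. Theorem \ref{thm:PGF} is the combination of the next two lemmas.

\begin{lemma}\label{lem:Cone}
Let $V$ have an admissible mass function $v$. Let $W$ take values in $\{0,\ldots,n\}$, with $\E z^W\leq\E z^V$ for all $z>0$. Then $H(W)+D(W\|V)\leq H(V)$. Moreover, for each $0<\alpha\leq1$ we have $H_\alpha(W)\leq H_\alpha(V)$, with equality only if $f=v$.
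\end{lemma}
\begin{proof}
A product of two generators of $\mathcal{C}$ is a generator, so $\mathcal{C}$ is closed under pointwise products. It also contains the constant $1$, so the exponential series shows that $e^{\beta h}\in\mathcal{C}$ whenever $h\in\mathcal{C}$ and $\beta>0$. If $\ell$ is affine, then $e^{\beta\ell}$ is a positive multiple of a generator. Hence $e^{\beta(h+\ell)}\in\mathcal{C}$, and in the limit $v^{-\beta}\in\mathcal{C}$. By hypothesis $\E g(W)\leq\E g(V)$ for every $g\in\mathcal{C}$, so
\begin{equation}\label{eq:Beta}
\sum_kf_kv_k^{-\beta}\leq\sum_kv_k^{1-\beta}\quad\text{for all }\beta>0\,.
\end{equation}
Subtract $1$, divide by $\beta$ and let $\beta\downarrow0$. This gives $-\sum_kf_k\log v_k\leq H(V)$, which is the first claim. It also settles the case $\alpha=1$, because $D(W\|V)>0$ unless $f=v$.

For $0<\alpha<1$ we apply H\"older's inequality, as in \cite[Lemma 2.10]{mm22}, followed by \eqref{eq:Beta} with $\beta=1-\alpha$:
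\[
\sum_kf_k^\alpha\leq\Big(\sum_kf_kv_k^{\alpha-1}\Big)^\alpha\Big(\sum_kv_k^\alpha\Big)^{1-\alpha}\leq\sum_kv_k^\alpha\,.
\]
Equality in the first step requires $f_kv_k^{\alpha-1}$ to be proportional to $v_k^\alpha$, and so $f=v$.
\end{proof}

\begin{lemma}\label{lem:Binomial}
The binomial mass function $b$ is admissible.
\end{lemma}
\begin{proof}
Summing the Frullani integral $\log j=\int_0^1(1-z^{j-1})/\log(1/z)\,dz$ over $1\leq j\leq k$ gives the classical formula
\begin{equation}\label{eq:Factorial}
\log k!=\int_0^1\frac{z^k-1+k(1-z)}{(1-z)\log(1/z)}\,dz\,,\qquad k=0,1,\ldots\,.
\end{equation}
The function $\phi(k)=-\log b_k$ differs from $\log k!+\log(n-k)!$ by an affine function. Apply \eqref{eq:Factorial} to both factorials and restrict the integrals to $[\delta,1-\delta]$. This shows that $\phi=\lim_{\delta\downarrow0}(h_\delta+\ell_\delta)$, where $\ell_\delta$ is affine and
\[
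h_\delta(k)=\int_\delta^{1-\delta}\frac{z^k+z^n(1/z)^k}{(1-z)\log(1/z)}\,dz\,.
\]
For each $z$ the integrand belongs to $\mathcal{C}$, and hence so does $h_\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Main}}

We check \eqref{eq:PGF} under each dependence assumption. For orthant dependence this is the standard step in proofs of Chernoff bounds, as in \cite{ps97}.

\begin{lemma}\label{lem:Product}
If $X_1,\ldots,X_n$ are negatively orthant dependent or totally negatively dependent, then $G(z)=\E z^W$ satisfies $G(z)\leq\prod_{i=1}^n(q_i+p_iz)$ for all $z>0$.
\end{lemma}
\begin{proof}
In the first case, write
\[
z^W=\prod_{i=1}^n\big(1+(z-1)X_i\big)=\prod_{i=1}^n\big(z+(1-z)(1-X_i)\big)\,.
\]
If $z\geq1$, expand the first product and apply \eqref{eq:Upper} to each term. If $z\leq1$, expand the second and apply \eqref{eq:Lower}.

In the second case, let $G_i(z)=\E[X_iz^{W-X_i}]$, so that $G'=\sum_iG_i$. Since $G(z)=\E z^{W-X_i}+(z-1)G_i(z)$, we have
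\[
(q_i+p_iz)G_i(z)-p_iG(z)=\Cov\big(X_i,z^{W-X_i}\big)\,.
\]
The covariance is non-positive for $z\geq1$ and non-negative for $0<z\leq1$. Therefore
\[
\frac{G'(z)}{G(z)}\leq\sum_{i=1}^n\frac{p_i}{q_i+p_iz}\quad\text{for }z\geq1\,,
\]
with the reverse inequality for $0<z\leq1$. So $G(z)/\prod_i(q_i+p_iz)$ is largest at $z=1$, where it equals $1$.
\end{proof}

The arithmetic--geometric mean inequality gives $\prod_i(q_i+p_iz)\leq(q+pz)^n$. Thus \eqref{eq:PGF} holds, and Theorem \ref{thm:PGF} yields \eqref{eq:Main}.

Suppose now that the indicators are negatively orthant dependent and that $H_\alpha(W)=H_\alpha(Z)$ for some $\alpha\in(0,1]$. Then $W$ is binomial, and
\[
(1+p)^n=\E2^W=\sum_S\PP(X_i=1\text{ for all }i\in S)\leq\prod_{i=1}^n(1+p_i)\leq(1+p)^n\,.
\]
It follows that every $p_i$ equals $p$ and that \eqref{eq:Upper} is an equality for every $S$. These probabilities determine the joint distribution, so the $X_i$ are independent. The converse is immediate, and Theorem \ref{thm:Main} is proved.

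\begin{remark}
For negatively related indicators with unequal means, this argument also replaces a step in \cite{d26} that does not hold in general. That proof takes indices $I$ and $J$, independent of the indicators, with $\PP(I=i)\propto p_i$ and $\PP(J=j)\propto q_j$, and uses that $W-X_I$ is stochastically smaller than $W-X_J$. Let $X_2$ and $X_3$ be independent with mean $1/3$, and let $X_1=(1-X_2)(1-X_3)$. These indicators are negatively related, but $\PP(W-X_I\geq2)=2/45$ exceeds $\PP(W-X_J\geq2)=5/153$. The statement of the main theorem of \cite{d26} is correct, being a special case of Theorem \ref{thm:Main}.
\hfill$\square$
\end{remark}

\subsection{Proof of Theorem \ref{thm:Partial}}

Replacing each $X_i$ by $1-X_i$ exchanges $(p,r)$ with $(q,s)$, so we may assume that $p\leq1/2$. Then $(1-sq)_+=0$. Put
\[
\sigma^2=npq\,,\qquad\eps=1/\sigma\,,\qquad\tau=(1-rp)_+\,.
\]
All implied constants below are absolute. We must show that
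\begin{equation}\label{eq:Goal}
M_{r,s}(n,p)=H(Z)+\frac{\tau^2\eps^2}{12}+O(\eps^4)\,.
\end{equation}
The geometric distribution has the largest entropy on the non-negative integers for a given mean, and $\mu\leq2\sigma^2$. Hence $0\leq M_{r,s}(n,p)-H(Z)\leq1+\log(1+2\sigma^2)$. This proves \eqref{eq:Goal} for bounded $\sigma$, so we may assume that $\eps$ is smaller than a suitable absolute constant.

Let $y_k=\eps(k-\mu)$, $Y=y_Z$ and $L=\eps^{-1/4}$. For a function $g$ of a real variable $y$, write
\[
\langle g\rangle=\E\big[g(Y)\mathbf{1}_{\{|Y|\leq L\}}\big]\,.
\]
Apply the inequality $e^x\leq1+x+x^2$, valid for $|x|\leq1$, to each centred summand of $Z$. This gives $\E e^{\pm2Y}\leq e^4$, and hence
\begin{equation}\label{eq:Tail}
\E\big[e^{|Y|}\mathbf{1}_{\{|Y|>L\}}\big]\leq2e^{4-L}\,.
\end{equation}
For $j\geq2$, the $j$th cumulant of an indicator with mean $p$ is a polynomial in $p$ divisible by $pq$. So for each fixed $j\geq2$ the $j$th cumulant of $Y$ is $O(\eps^{j-2})$. Expressing moments through cumulants and using \eqref{eq:Tail}, we find that, for $0\leq j\leq12$,
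\begin{equation}\label{eq:Moments}
\langle y^j\rangle=\begin{cases}\E N^j+O(\eps^2)&\text{if $j$ is even},\\O(\eps)&\text{if $j$ is odd},\end{cases}
\end{equation}
where $N$ is standard normal.

For $\gamma\in[0,1]$, we say that a smooth function $g$ on $[-L,L]$ has \emph{type} $\gamma$ if
\[
g''(0)=1+O(\eps^2)\,,\qquad g'''(0)=-\gamma\eps+O(\eps^3)\,,
\]
and if $g^{(4)}=O(\eps^2)$ and $g^{(5)}=O(\eps^3)$ throughout $[-L,L]$. With $w=1+|y|$, Taylor's theorem then gives
\begin{equation}\label{eq:Type}
g(y)=g(0)+g'(0)y+\frac{y^2}{2}-\frac{\gamma\eps}{6}y^3+\eps^2Q(y)+O(\eps^3w^5)
\end{equation}
on $[-L,L]$. Here and below, $Q$ denotes an even polynomial of degree at most four whose coefficients are $O(1)$.

We extend $-\log b_k$ to a smooth function by setting, for $x=\mu+\sigma y\in[0,n]$,
\[
\Phi(y)=\log\Gamma(x+1)+\log\Gamma(n-x+1)-\log n!-x\log p-(n-x)\log q\,.
\]
Thus $\Phi(y_k)=-\log b_k$ and $\E\Phi(Y)=H(Z)$.

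\begin{lemma}\label{lem:Phi}
The function $\Phi$ has type $1-2p$. Also, $\Phi(0)=\log\sigma+O(1)$ and $\Phi'(0)=O(\eps)$.
\end{lemma}
\begin{proof}
The value of $\Phi(0)$ follows from Stirling's formula. As $x\to\infty$, the first derivative of $\log\Gamma(x+1)$ is $\log x+O(1/x)$, and for $2\leq j\leq5$ its $j$th derivative is $(-1)^j(j-2)!\,x^{1-j}+O(x^{-j})$. When $|y|\leq L$, both $x$ and $n-x$ are at least $\sigma^2/2$. This gives the bounds on $\Phi'(0)$, $\Phi^{(4)}$ and $\Phi^{(5)}$, together with
\begin{align*}
\Phi''(0)&=\sigma^2\Big(\frac1{np}+\frac1{nq}\Big)+O(\eps^2)=1+O(\eps^2)\,,\\
\Phi'''(0)&=\sigma^3\Big(\frac1{(nq)^2}-\frac1{(np)^2}\Big)+O(\eps^3)=-(1-2p)\eps+O(\eps^3)\,.\qedhere
\end{align*}
\end{proof}

We will see that \eqref{eq:Lower} for sets of size $j\leq1/p$ controls the expectation of a function of type $(j-2)p$. This reaches the type of $\Phi$ when $jp=1$, which explains the threshold. The next two lemmas give the upper and lower bounds in \eqref{eq:Goal}.

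\begin{lemma}\label{lem:UpperBound}
If $\E W=np$ and \eqref{eq:Lower} holds for $|S|\leq r$, then $H(W)\leq H(Z)+\tau^2\eps^2/12+O(\eps^4)$.
\end{lemma}
\begin{proof}
For $j\leq r$, the hypothesis and Maclaurin's inequality give
\[
\E\binom{n-W}{j}\leq\sum_{|S|=j}\prod_{i\in S}q_i\leq\binom njq^j=\E\binom{n-Z}{j}\,.
\]
The power $x^j$ is a non-negative combination of the $\binom xi$ with $i\leq j$, so
\begin{equation}\label{eq:Powers}
\E(n-W)^j\leq\E(n-Z)^j\quad\text{for }j\leq r\,.
\end{equation}

Let $m=\min(r,\lceil1/p\rceil)\geq2$ and $\gamma=1-2p-\tau=\min(rp,1)-2p$. Then $0\leq\gamma\leq(m-2)p\leq1$, so there is $\theta\in[0,1]$ with $\theta(m-2)p=\gamma$. Define a polynomial $\Psi$ by
\[
\Psi(0)=\Phi(0)\,,\qquad\Psi'(0)=\Phi'(0)-\frac{\tau\eps}{2}\,,\qquad\Psi''(y)=1-\theta+\theta(1-p\eps y)^{m-2}\,.
\]
We have $\Psi''(0)=1$ and $\Psi'''(0)=-\gamma\eps$. Since $(m-2)p\leq1$, we also have
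\begin{equation}\label{eq:PsiBound}
|\Psi^{(2+d)}(y)|\leq\eps^de^{\eps|y|}\quad\text{for all }d\geq0\text{ and }y\in\mathbb{R}\,.
\end{equation}
In particular, $\Psi$ has type $\gamma$.

Because $1-p\eps y_k=(n-k)/(nq)$, the function $k\mapsto\Psi(y_k)$ is an affine function plus non-negative multiples of $(n-k)^2$ and $(n-k)^m$. By \eqref{eq:Powers}, $\E\Psi(y_W)\leq\E\Psi(Y)$. The relative entropy of $f$ with respect to the mass function proportional to $e^{-\Psi(y_k)}$ is non-negative. Writing $R=\Phi-\Psi$ and using $\log x\leq x-1$, we deduce that
\begin{equation}\label{eq:Gibbs}
H(W)\leq\E\Psi(Y)+\log\sum_{k=0}^ne^{-\Psi(y_k)}\leq H(Z)+\E\big[e^{R(Y)}-1-R(Y)\big]\,.
\end{equation}

We first consider the event $|Y|>L$. As $\Phi(y_k)\geq0$, its contribution to the last expectation is at most
\begin{equation}\label{eq:Outside}
\sum_{k:|y_k|>L}e^{-\Psi(y_k)}+\E\big[|\Psi(Y)|\mathbf{1}_{\{|Y|>L\}}\big]\,.
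\end{equation}
By \eqref{eq:PsiBound}, $\Psi''\geq1/2$ on $[-L,L]$. Since $\Psi'(0)=O(\eps)$, it follows that $\Psi(\pm L)-\Psi(0)\geq L$. Now $\Psi$ is convex on $(-\infty,y_n]$ and $\Psi(0)\geq0$, so $\Psi(y_k)\geq|y_k|$ whenever $|y_k|>L$. The sum in \eqref{eq:Outside} is therefore $O(\sigma e^{-L})$. Also, \eqref{eq:PsiBound} and Lemma \ref{lem:Phi} give $|\Psi(y)|=O(\sigma e^{|y|})$, so by \eqref{eq:Tail} the expectation in \eqref{eq:Outside} is $O(\sigma e^{-L})$. Both terms are $O(\eps^4)$.

On $[-L,L]$, applying \eqref{eq:Type} to $\Phi$ and $\Psi$ gives
\[
R(y)=-\frac{\tau\eps}{6}(y^3-3y)+\eps^2Q(y)+O(\eps^3w^5)\,.
\]
In particular $R=O(\eps w^3)=O(\eps^{1/4})$ there, so
\[
e^R-1-R=\frac{R^2}{2}+\frac{R^3}{6}+O(R^4)=\frac{\tau^2\eps^2}{72}(y^3-3y)^2+\eps^3T(y)+O(\eps^4w^{12})\,,
\]
where $T$ is an odd polynomial of degree at most nine with coefficients $O(1)$. By \eqref{eq:Moments}, $\langle(y^3-3y)^2\rangle=6+O(\eps^2)$ and $\langle T\rangle=O(\eps)$. Hence $\langle e^R-1-R\rangle=\tau^2\eps^2/12+O(\eps^4)$, and \eqref{eq:Gibbs} gives the result.
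\end{proof}

For the lower bound we use a standard construction. Given $W$ with values in $\{0,\ldots,n\}$ and mean $np$, place ones in a uniformly chosen set of $W$ of the $n$ positions. The resulting exchangeable indicators have mean $p$ and sum $W$. For $|S|=j$, the probabilities in \eqref{eq:Lower} and \eqref{eq:Upper} are, respectively,
\begin{equation}\label{eq:Exch}
\binom nj^{-1}\E\binom{n-W}{j}\qquad\text{and}\qquad\binom nj^{-1}\E\binom Wj\,.
\end{equation}

\begin{lemma}\label{lem:LowerBound}
There are exchangeable indicators with mean $p$ which satisfy \eqref{eq:Lower} for $|S|\leq r$ and \eqref{eq:Upper} for all $S$, and whose sum has entropy $H(Z)+\tau^2\eps^2/12+O(\eps^4)$.
\end{lemma}
\begin{proof}
If $\tau=0$, take independent indicators. Assume from now on that $rp<1$. Let $\pi_2$ and $\pi_3$ be the monic orthogonal polynomials of degrees two and three for the functional $\langle\cdot\rangle$. The Gram--Schmidt procedure and \eqref{eq:Moments} give
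\begin{align*}
\pi_2(y)&=y^2+O(\eps)y-1+O(\eps^2)\,,\\
\pi_3(y)&=y^3+O(\eps)y^2-\big(3+O(\eps^2)\big)y+O(\eps)\,.
\end{align*}
Hence $\langle\pi_l^2\rangle=\langle\pi_ly^l\rangle=l!+O(\eps^2)$ for $l=2,3$, while $\langle\pi_2y^3\rangle$, $\langle\pi_3y^4\rangle$ and $\langle\pi_3^3\rangle$ are $O(\eps)$. By \eqref{eq:Type}, any $g$ of type $\gamma$ therefore satisfies
\begin{equation}\label{eq:Pairing}
\langle\pi_2g\rangle=1+O(\eps^2)\,,\qquad\langle\pi_3g\rangle=-\gamma\eps+O(\eps^3)\,.
\end{equation}

Let $K>0$ be an absolute constant, to be fixed below, and assume that $K\eps^2\leq1$. Set
\[
u=a\pi_2+c\pi_3\,,\qquad a=\frac{(r-2)p\tau\eps^2}{6}+K\eps^4\,,\qquad c=\frac{\tau\eps}{6}\,.
\]
Then $0\leq a\leq2\eps^2$, and $u=O(\eps w^3)=O(\eps^{1/4})$ on $[-L,L]$. Define $f_k=b_k(1-u(y_k))$ if $|y_k|\leq L$, and $f_k=b_k$ otherwise. These numbers are positive, and $\langle u\rangle=\langle uy\rangle=0$. So $f$ is the mass function of a random variable $W$ with mean $np$, and we take the corresponding exchangeable indicators. For $g$ of type $\gamma$, \eqref{eq:Pairing} gives
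\begin{equation}\label{eq:Change}
\langle ug\rangle=\frac{\tau\eps^2}{6}\big((r-2)p-\gamma\big)+K\eps^4+O(\eps^4)\,,
\end{equation}
where the implied constant does not depend on $K$.

\emph{The inequalities \eqref{eq:Lower}.} Fix $2\leq j\leq r$. For $0\leq i<j$ we have $i/(nq)<1/(npq)=\eps^2$, so
\[
t_i:=\frac{\sigma}{nq-i}=p\eps\big(1+O(\eps^2)\big)\qquad\text{and}\qquad\sum_{i<j}t_i\leq2\eps\,.
\]
Up to a positive constant factor, $\binom{n-k}{j}$ equals $P(y_k)$, where $P(y)=\prod_{i<j}(1-t_iy)$. Let $g=P/P''(0)$. Then $g''$ is a convex combination of products of $j-2$ of the factors $1-t_iy$. It follows that $g''(0)=1$, that $g'''(0)=-(j-2)p\eps+O(\eps^3)$, and that $|g^{(2+d)}|\leq(2\eps)^de^{2\eps L}$ on $[-L,L]$. So $g$ has type $(j-2)p$, uniformly in $j$.

We now fix $K$ large enough that \eqref{eq:Change} gives $\langle ug\rangle\geq0$ for all such $j$. Then $\E\binom{n-W}{j}\leq\E\binom{n-Z}{j}=\binom njq^j$, and \eqref{eq:Lower} holds for $|S|\leq r$ by \eqref{eq:Exch}.

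\emph{The inequalities \eqref{eq:Upper}.} For $l=2,3$, let
\[
A_l(z)=\sum_{k:|y_k|\leq L}b_k\pi_l(y_k)z^k\,.
\]
By orthogonality, $A_l^{(j)}(1)=0$ for $j<l$ and $A_l^{(l)}(1)=\sigma^l\langle\pi_l^2\rangle>0$. So $A_l(z)=(z-1)^lB_l(z)$ for a polynomial $B_l$ with $B_l(1)>0$. The coefficients of $A_l$ change sign at most $l$ times, since $\pi_l$ has degree $l$. Multiplying a non-zero real polynomial by $z-1$ increases the number of sign changes by at least one; this is the lemma underlying Descartes' rule of signs \cite[Part V]{ps76}. The coefficients of $B_l$ therefore have no sign change, and so are non-negative.

Consequently, all derivatives of $A_l$ at $1$ are non-negative. Since
\[
\E z^W=\E z^Z-aA_2(z)-cA_3(z)\,,
\]
we obtain $\E\binom Wj\leq\E\binom Zj=\binom njp^j$ for every $j$. By \eqref{eq:Exch}, this is \eqref{eq:Upper}.

\emph{The entropy.} We have
\[
H(W)=\E\Phi(y_W)-D(W\|Z)=H(Z)-\langle u\Phi\rangle-\langle(1-u)\log(1-u)\rangle\,.
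\]
Lemma \ref{lem:Phi} and \eqref{eq:Change} give $\langle u\Phi\rangle=-\tau^2\eps^2/6+O(\eps^4)$. Next,
\[
(1-u)\log(1-u)=-u+\frac{u^2}{2}+\frac{u^3}{6}+O(u^4)\,.
\]
Here $\langle u\rangle=0$, $\langle u^2\rangle=6c^2+O(\eps^4)$, $\langle u^3\rangle=c^3\langle\pi_3^3\rangle+O(\eps^4)=O(\eps^4)$ and $\langle u^4\rangle=O(\eps^4)$. Therefore
\[
H(W)-H(Z)=\frac{\tau^2\eps^2}{6}-3c^2+O(\eps^4)=\frac{\tau^2\eps^2}{12}+O(\eps^4)\,.\qedhere
\]
\end{proof}

Lemmas \ref{lem:UpperBound} and \ref{lem:LowerBound} establish \eqref{eq:Goal} for every $s$, and so prove Theorem \ref{thm:Partial}.

\section{Concluding remarks and extensions}\label{sec:Conc}

The maximum entropy property of the binomial distribution thus follows from the same estimate as the Chernoff--Hoeffding bound, and needs no convex ordering. We finish by examining the hypotheses of Theorem \ref{thm:Main} and the role of the binomial in Theorem \ref{thm:PGF}.

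Both discussions use the following calculation. Let $V$ have a strictly positive mass function $v$ on $\{0,\ldots,n\}$, and suppose that $\sum_kc_k=0$. For small $|\delta|$, the polynomial $\E z^V+\delta\sum_{k=0}^nc_kz^k$ is the generating function of a random variable $V_\delta$, and
\begin{equation}\label{eq:Derivative}
\frac{d}{d\delta}H(V_\delta)\Big|_{\delta=0}=-\sum_{k=0}^nc_k\log v_k\,.
\end{equation}

\subsection{Sharpness of Theorem \ref{thm:Main}}

The range of $\alpha$ cannot be enlarged, even for independent indicators, by an example in \cite{mm22}. Fix $1<\alpha<\infty$ and $n\geq2$, let $X_1$ have mean $\mu$, and let the other indicators vanish. As $\mu\to0$,
\[
\sum_kb_k^\alpha-\sum_kf_k^\alpha=\frac{\alpha(n-1)}{2n}\mu^2+o(\mu^2)\,,
\]
so $H_\alpha(W)>H_\alpha(Z)$ for small $\mu$.

The exact Shannon bound also needs both families of orthant inequalities, and needs them for sets of nearly full size.

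\begin{proposition}
Let $n\geq4$ and $0<p<1$. Then $M_{2,n}(n,p)$ and $M_{n,2}(n,p)$ are strictly larger than $H(Z)$. So is $M_{r,r}(n,p)$ whenever $2\leq r<2\lfloor n/2\rfloor$.
\end{proposition}
\begin{proof}
For $3\leq j\leq n$ and small $|\delta|$, let $\E z^W=(q+pz)^n+\delta(z-1)^j$. Then $\E\binom Wi=\E\binom Zi$ for $i\neq j$, and $\E\binom Wj=\E\binom Zj+\delta$. By \eqref{eq:Exch}, any $j-1$ of the associated exchangeable indicators are independent. By \eqref{eq:Derivative}, the derivative of $H(W)$ at $\delta=0$ is $\Delta^j\phi(0)$, where $\phi=-\log b$ and $\Delta$ is the forward difference.

For $j=3$ we have $\Delta^3\phi(0)=\log\frac{3(n-1)^2}{4n(n-2)}<0$. A small $\delta<0$ thus raises the entropy, while \eqref{eq:Upper} holds for all $S$. This proves the claim for $M_{2,n}$, and that for $M_{n,2}$ follows by symmetry. For the even integer $j=2\lfloor n/2\rfloor$, \eqref{eq:Factorial} gives
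\[
\Delta^j\phi(0)=\int_0^1\frac{(1-z)^{j-1}(1+z^{n-j})}{\log(1/z)}\,dz>0\,,
\]
and a small $\delta>0$ proves the last claim.
\end{proof}

\subsection{Other reference distributions}

For the convex order, log-concavity of the larger variable is enough to compare Shannon entropies \cite[Lemma 1]{y09}. We now find the exact condition for the generating function order. It is a finite analogue of the description of infinitely divisible Stieltjes moment sequences due to Tyan and Berg (see \cite{b07}), applied to $1/v_k$.

\begin{theorem}\label{thm:General}
Let $V$ have a strictly positive mass function $v$ on $\{0,\ldots,n\}$, where $n\geq2$, and put $d_k=\log\big(v_{k+1}^2/(v_kv_{k+2})\big)$ for $0\leq k\leq n-2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $H(W)\leq H(V)$ for every $W$ on $\{0,\ldots,n\}$ such that $\E z^W\leq\E z^V$ for all $z>0$.
\item[(b)] $H_\alpha(W)\leq H_\alpha(V)$ for every such $W$ and every $0<\alpha\leq1$.
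\item[(c)] The matrices $(d_{i+j})_{0\leq i,j\leq(n-2)/2}$ and $(d_{i+j+1})_{0\leq i,j\leq(n-3)/2}$ are positive semidefinite.
\end{enumerate}
\end{theorem}
\begin{proof}
On polynomials of degree at most $n-2$, define a linear functional by $\Lambda(z^k)=d_k$. Let $\mathcal{P}$ be the cone of such polynomials that are non-negative on $[0,\infty)$. Every member of $\mathcal{P}$ is a sum of terms $A(z)^2$ and $zB(z)^2$, each of degree at most $n-2$ \cite[Part VI]{ps76}. So (c) says exactly that $\Lambda\geq0$ on $\mathcal{P}$.

Assume (a), and let $P\in\mathcal{P}$. For small $\delta>0$, the generating function $\E z^V-\delta(z-1)^2P(z)$ is dominated by that of $V$. Since $d=\Delta^2(-\log v)$, \eqref{eq:Derivative} shows that the corresponding entropy has derivative $-\Lambda(P)$ at $\delta=0$. Hence $\Lambda(P)\geq0$, which gives (c).

Assume (c). The cone $\mathcal{P}$ is dual to the cone generated by the vectors $(z^k)_{0\leq k\leq n-2}$ with $z>0$ and $z\neq1$. By the bipolar theorem, $d$ is a limit of finite sums $\sum_ia_iz_i^k$ with $a_i\geq0$, $z_i>0$ and $z_i\neq1$. Such a sum is $\Delta^2h$ for the function $h(k)=\sum_ia_i(z_i-1)^{-2}z_i^k$, which lies in $\mathcal{C}$. Choose an affine $\ell$ so that $h+\ell$ agrees with $-\log v$ at $0$ and $1$. Then $h+\ell$ converges to $-\log v$, so $v$ is admissible and Lemma \ref{lem:Cone} gives (b). Finally, (b) contains (a).
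\end{proof}

For example, a hypergeometric distribution with support $\{0,\ldots,n\}$ satisfies these conditions: apply \eqref{eq:Factorial} to the four factorials in its mass function that depend on $k$, as in Lemma \ref{lem:Binomial}.

A sum $V$ of independent indicators may fail them. If the four means are $t,t,1-t,1-t$, then $d_0=d_2\to\log4$ and $d_1\to\infty$ as $t\to0$. Fix $t$ with $d_0-2d_1+d_2<0$, and subtract $\delta(-1)^{x_1+x_2+x_3+x_4}$ from the joint mass function at each $x\in\{0,1\}^4$. For small $\delta>0$, the new indicators have the same means and are negatively orthant dependent. Their sum has generating function $\E z^V-\delta(z-1)^4$, and by \eqref{eq:Derivative} its entropy exceeds $H(V)$. So $Z$ in Theorem \ref{thm:Main} cannot in general be replaced by a sum of independent indicators with means $p_1,\ldots,p_n$.

\end{document}
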